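\documentclass[oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\PM}{PM}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Pareto Fronts in Fair Matching for Edges]{Exponential Pareto Fronts and LP-Hardness in Fair Matching for Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lottery over the matchings of a graph can be required to select every edge with probability exactly~$p$ (uniform fairness) or at least~$p$ (Rawlsian justice).
Hojny, Spieksma and Wessel showed that the best~$p$ is the same in both cases, namely the reciprocal of the fractional edge coloring number.
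They asked how the two measures trade off against solution size, and which values can be guaranteed with maximum solutions only.
We show that the simplicity of their result does not extend to either question.
The Pareto front between~$p$ and expected matching size is one line segment for uniform fairness.
For Rawlsian justice, its largest possible number of segments on $n$~vertices is~$2^{\Theta(n)}$, and this order is reached by unweighted graphs of maximum degree four.
For graphs with a perfect matching, we also classify every fixed rational guarantee~$c>0$ for lotteries over perfect matchings.
If~$c>1/4$, the graphs that admit it have an elementary description.
If~$c\le 1/4$, recognizing them is P-complete, and the feasibility of an arbitrary linear program reduces to it in linear time.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}
A lottery over matchings can give every edge of a graph a chance of being selected, but it may have to draw small matchings to do so.
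On a path with three edges, for instance, the only maximum matching omits the middle edge.
Promising that edge a probability~$p\le 1/2$ lowers the best expected size from~$2$ to~$2-p$.
A planner who chooses~$p$ would like to know this trade-off, and in particular how much fairness comes for free.

Hojny, Spieksma and Wessel~\cite{HSW} call this setting \emph{fair matching for edges}.
They write~$p_U$ for the largest probability that a lottery can give to all edges equally, and~$p_R$ for the largest probability that it can guarantee to all edges as a lower bound.
They prove that both equal~$1/\chi'_f(G)$, where~$\chi'_f$ is the fractional edge coloring number.
By the matching polytope theorem of Edmonds~\cite{Edmonds}, this means that
\begin{equation} \label{eq:unrestricted}
    p_U=p_R=\min\Bigl\{\frac1{\Delta},\ \min_W \frac{|W|-1}{2|E(W)|}\Bigr\},
\end{equation}
where~$\Delta$ is the maximum degree and~$W$ ranges over the odd vertex sets that span an edge.
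Their paper closes with two questions about general set systems.
For which instances can a given level of fairness be guaranteed using only solutions of maximum size?
How do the Pareto fronts of the two fairness measures differ?

We study both questions for fair matching for edges.
For uniform fairness the answers are immediate.
A uniform lottery has expected size~$p|E|$, so its front is one segment, and it can be confined to maximum matchings exactly when~$p_U|E|$ equals the matching number~$\nu(G)$.
For Rawlsian justice, let~$F_G(p)$ be the largest expected size of a random matching that contains every edge with probability at least~$p$.
This is a concave, nonincreasing, piecewise linear function on~$[0,p_R]$, which we call the \emph{Rawlsian front}.
The best guarantee that is possible with maximum matchings only is
\[
    p_R^*=\max\{p : F_G(p)=\nu(G)\}.
\]
In view of~\eqref{eq:unrestricted}, one might expect formulas for~$F_G$ and~$p_R^*$ in terms of small ratios of vertex and edge counts.
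Such formulas exist for bipartite graphs (Lemma~\ref{lem:bipartite}).
Our results show how far general graphs are from this.
\begin{itemize}
    \item The Rawlsian front of an unweighted graph on $n$~vertices with maximum degree four can have~$2^{\Omega(n)}$ linear pieces (Theorem~\ref{thm:front}). No graph has more than~$2^{\bigO(n)}$ (Theorem~\ref{thm:upper}).
    \item The denominator of~$p_R^*$ can be~$2^{\Omega(n)}$ (Corollary~\ref{cor:denominator}), and this order is again tight. The denominator of~$p_R$ is at most~$|E|$.
    \item For every fixed rational~$c\in(0,1/4]$, the lotteries over perfect matchings that guarantee~$c$ can represent any linear program, with linear overhead (Theorem~\ref{thm:universal}). Deciding whether~$p_R^*\ge c$ is therefore P-complete.
    \item For graphs with a perfect matching, the constant~$1/4$ is best possible. If such a graph has~$p_R^*>1/4$, then~$p_R^*\in\{1/3,1/2,1\}$, and its components are of three explicit kinds (Theorem~\ref{thm:gap}).
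\end{itemize}

All three lower bounds use one idea.
When every edge has probability at least~$1/4$, the edges at a vertex of degree four are frozen, and odd cuts with at least four edges impose no condition.
We can then choose which odd-set inequalities matter, and use them to force two edge probabilities to be equal.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:easy} contains the upper bounds and the easy cases.
Section~\ref{sec:networks} develops the common construction.
We apply it to perfect matchings in Section~\ref{sec:perfect} and to the Rawlsian front in Section~\ref{sec:front}.
Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation and Terminology}
Graphs are simple and have at least one edge, unless we call them multigraphs.
For~$G=(V,E)$ and~$W\subseteq V$, let~$E(W)$ and~$\delta(W)$ be the sets of edges with two ends and with one end in~$W$, respectively.
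For a vector~$y$, we write~$y(S)$ for the sum of its entries on~$S$, and~$y\ge p$ means that all entries are at least~$p$.
The incidence vector of~$M$ is~$\chi^M$, and~$s^+=\max\{s,0\}$ for a number~$s$.

The vectors of edge probabilities of lotteries over matchings form the matching polytope~$\MP(G)$.
For lotteries over perfect matchings they form its face~$\PM(G)$.
Thus
\[
    F_G(p)=\max\{y(E): y\in\MP(G),\ y\ge p\}.
\]
The \emph{exposure} of a vertex~$v$ is~$z_v=1-y(\delta(v))$.
Edmonds' theorem~\cite{Edmonds} states that~$y\in\MP(G)$ if and only if~$y\ge0$, $z\ge0$, and
\begin{equation} \label{eq:odd}
    y(\delta(W))+z(W)\ge1 \qquad\text{for all $W\subseteq V$ with $|W|$ odd.}
\end{equation}
Inequality~\eqref{eq:odd} is equivalent to~$y(E(W))\le(|W|-1)/2$, and it is redundant in bipartite graphs.
The face~$\PM(G)$ is given by~$z=0$.

To \emph{splice} a graph~$B$, at its edge~$st$, into an edge~$vw$ of another graph, we delete~$vw$ and~$st$ and add the two \emph{terminal edges}~$vs$ and~$tw$.

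\section{Related Work} \label{sec:related}
The closest work is~\cite{HSW}, from which we take the model and the questions.
Garc\'ia-Soriano and Bonchi~\cite{GB} study lotteries over matchings that are fair to vertices.
For vertices, Rawlsian justice costs nothing in size, because the vertices covered by any matching are also covered by some maximum matching.
Chang et al.~\cite{CKS} bound the loss of coverage that fairness causes in kidney exchange with longer cycles.
Demeulemeester et al.~\cite{DGHL} compute fair lotteries over the optimal solutions of integer programs, and Salem et al.~\cite{STE} compare maximin lotteries with deterministic and with utilitarian solutions.
To our knowledge, the number of pieces of~$F_G$ and the complexity of~$p_R^*$ within~P have not been determined before.

Without a restriction on size, fractional edge coloring has a strongly polynomial algorithm; see Chen et al.~\cite{CZZ}.
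Integral coverings of the edges by matchings of prescribed sizes are treated by Cariolaro and Mazzuoccolo~\cite{CM}.
It is known that modifying the matching system can destroy its integrality properties.
Ding et al.~\cite{DTZ} characterize the graphs for which it is box-totally dual integral, and Chandrasekaran et al.~\cite{CVV} note that imposing only some odd-set inequalities need not preserve half-integrality.

Several special linear programs are known to be as hard as general ones.
Examples are two-commodity flow (Itai~\cite{Itai}, and Ding et al.~\cite{DKZ}), three-way transportation (De Loera and Onn~\cite{DO}), and relaxations of NP-hard problems (Pr\r{u}\v{s}a and Werner~\cite{PW}).
Our Lemma~\ref{lem:systems} is a variant of Itai's encoding of linear equations by flows with equality constraints.
The new step is to realize such flows by fair lotteries in a graph that carries no numerical data.

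Exponentially many breakpoints are familiar from parametric linear and network programming~\cite{Carstensen,Murty,Zadeh}.
Those constructions are free to choose costs and right-hand sides.
Here every edge has weight one and the same lower bound, and in bipartite graphs this leaves at most~$n$ pieces.
As our source of breakpoints we use the approximation of a parabola due to Yarotsky~\cite{Yarotsky}, in a linear-programming form related to that of Beach et al.~\cite{BHH}.

\section{Upper Bounds and Easy Cases} \label{sec:easy}
This section collects the positive results against which the constructions should be measured.

\subsection{The Number of Pieces}
The bipartite case is a routine application of duality.

\begin{lemma} \label{lem:bipartite}
    If~$G$ is bipartite with $n$~vertices, then
    \[
        F_G(p)=\min_C\bigl(|C|-p\,|E(C)|\bigr)\qquad\text{for }0\le p\le p_R=1/\Delta,
    \]
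    where~$C$ ranges over the vertex covers.
    In particular, $F_G$ has at most~$n$ pieces, and~$p_R^*$ has denominator at most~$|E|$.
\end{lemma}
\begin{proof}
    After subtracting~$p$ from every edge, we maximize a fractional matching with vertex capacities~$1-p\deg(v)\ge0$.
    The dual is a minimum-cost vertex cover problem, which has an integral optimum.
    The formula follows from~$\sum_{v\in C}\deg(v)=|E|+|E(C)|$.
    For each value of~$|C|$, only the largest value of~$|E(C)|$ matters.
    Finally, $p_R^*$ is either~$1/\Delta$ or of the form~$(|C|-\nu(G))/|E(C)|$.
\end{proof}

\begin{theorem} \label{thm:upper}
    For a graph on $n$~vertices, every endpoint of a piece of~$F_G$ has denominator at most~$3^{n+1}|E|$.
    The same holds for~$p_R^*$, and~$F_G$ has~$2^{\bigO(n)}$ pieces.
\end{theorem}
\begin{proof}
    A positive endpoint~$p$ is the last coordinate of a vertex~$(y,p)$ of the polytope~$\{(y,p):y\in\MP(G),\ y\ge p\ge0\}$.
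    Consider the rows~$\chi^{\delta(v)}$ and~$\chi^{E(W)}$ of the degree and odd-set inequalities that are tight at~$y$, and let~$\Lambda$ be their span.
    Choose an integral vector in their cone that lies in no proper subspace of~$\Lambda$ spanned by such rows.
    The point~$y$ maximizes this objective over~$\MP(G)$.
    By~\cite{CunninghamMarsh}, the dual problem has an optimal solution whose odd sets, all of size at least three, form a laminar family.
    Since~$y>0$, complementary slackness expresses the objective as a combination of tight degree rows and tight rows from this family.
    These rows, at most~$2n$ in number, therefore span~$\Lambda$.

    From the equation of each odd set, subtract those of its maximal proper subsets in the family.
    Each edge now occurs in at most three equations, with coefficient one.
    Substitute~$p$ for every~$y_e$ that equals~$p$.
    The resulting integral system has a unique solution, so it contains a nonsingular square subsystem of order at most~$2n$.
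    We expand its determinant along the column of~$p$.
    The entries of this column sum to at most~$3|E|$, and each minor is at most~$3^n$ in absolute value by Hadamard's inequality.
    Cramer's rule gives the bound on the denominator.
    The number~$p_R^*$ is itself an endpoint, and~$(0,1]$ contains at most~$Q^2$ fractions with denominator at most~$Q$.
\end{proof}

\subsection{Guarantees Above One Quarter}
An \emph{odd subdivision} of a multigraph replaces every edge by a path of odd length, possibly of length one.

\begin{theorem} \label{thm:gap}
    Let~$G$ have a perfect matching.
    Then~$p_R^*>1/4$ if and only if every component is~$K_2$, an even cycle, or an odd subdivision of a bridgeless cubic multigraph.
    These components have~$p_R^*=1$, $1/2$, and~$1/3$, respectively, and the value for~$G$ is the minimum over its components.
\end{theorem}
\begin{proof}
    Components can be sampled independently, so let~$G$ be connected.
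    Suppose that all entries of~$y\in\PM(G)$ exceed~$1/4$.
    Then~$\Delta\le3$.
    An edge at a vertex of degree one has value~$1$, which forces~$G=K_2$.
    If all degrees are two, then~$G$ is an even cycle.

    Otherwise~$G$ is a subdivision of a cubic multigraph~$H$, possibly with loops.
    Along the path that replaces an edge of~$H$, the values alternate between some~$s$ and~$1-s$.
    Both end values are below~$1/2$, so the path has odd length.
    Hence the perfect matchings of~$G$ correspond to those of~$H$.
    A bridge of~$H$ would separate two odd sets and have value~$1$.
    Thus~$H$ has no bridge, and so no loop either.

    Conversely, in a bridgeless cubic multigraph every odd set has at least three leaving edges.
    The constant vector~$1/3$ therefore satisfies~\eqref{eq:odd}, and it yields the values~$1/3$ and~$2/3$ on an odd subdivision.
    The cases of~$K_2$ and of even cycles are clear.
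    In all three cases the value meets the upper bound~$1/\Delta$.
\end{proof}

\section{Simulating Linear Systems with Matchings} \label{sec:networks}
We first express linear systems as flows in a simple kind of network, and then translate networks into graphs.

\subsection{Networks}
A \emph{network} is a directed multigraph in which every node has indegree and outdegree two.
Each arc is \emph{ordinary} or \emph{thin}, and the ordinary arcs include no loops and no parallel arcs.
Each node is \emph{plain}, a \emph{splitter}, or a \emph{meter}.
A splitter has two ordinary outgoing arcs, and a meter has exactly one.
A \emph{flow} is a nonnegative circulation such that
\begin{itemize}
    \item thin arcs carry zero, and at most one unit passes through each node;
    \item the two arcs leaving a splitter carry equal amounts;
    \item the ordinary arc leaving a meter carries exactly~$1/2$.
\end{itemize}
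To specify a network, it suffices to give ordinary arcs with all indegrees and outdegrees at most two.
Thin arcs can then be added arbitrarily to complete the degrees.

The \emph{size} of an integral system~$Ax=d$ is its number of rows and columns plus the total binary length of the nonzero entries of~$A$ and~$d$.

\begin{lemma} \label{lem:systems}
    Let~$P=\{x\in\reals^r: Ax=d,\ x\ge0\}$ be given by an integral system of size~$L$.
    In time~$\bigO(L)$, or in logarithmic space, one can construct a network with~$\bigO(L)$ nodes, ordinary arcs~$e_1,\dots,e_r$, and a number~$\lambda$ with~$2^{-\bigO(L)}\le\lambda\le1/4$, such that the polytope
    \[
        P'=\{\lambda^{-1}(f(e_1),\dots,f(e_r)) : f\text{ is a flow}\}
    \]
    is contained in~$P$ and contains all vertices of~$P$.
    In particular, $P'$ is empty if and only if~$P$ is, and~$P'=P$ if~$P$ is bounded.
\end{lemma}
\begin{proof}
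    Write the system as~$Ax=dx_0$.
    For~$0\le j\le r$, put~$x_{j,0}=x_j$ and introduce variables with~$x_{j,i+1}=x_{j,i}+x_{j,i}$, as many as the longest coefficient of~$x_j$ has bits.
    Expand the coefficients in binary and move negative terms to the other side.
    Each equation now equates two sums of variables, possibly empty, and there are~$\bigO(L)$ terms in total.
    By Cramer's rule, each vertex of~$P$ extends to a solution with~$x_0=1$ and all entries at most~$2^{\bigO(L)}$.

    For each variable, take a complete binary tree of splitters that has more outgoing arcs than the variable has occurrences, and is as small as possible.
    These arcs all carry the same amount, the \emph{value} of the variable.
    Assign one of them to each occurrence, and let~$e_j$ be a spare arc of~$x_j$.

    For each equation, take two meters~$m,m'$, a splitter~$s$, and a plain node~$w$, with arcs
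    \[
        s\to m,\quad s\to m',\quad m\to w,\quad m'\to w,\quad w\to s,
    \]
    and a spare arc leaving~$w$.
    Using binary trees of plain nodes, merge the arcs of the left-hand side into one arc entering~$m$, and those of the right-hand side into one arc entering~$m'$.
    An empty side contributes no arc.
    Both meters pass~$1/2$ and receive the same amount from~$s$, so the equation holds in every flow.

    In front of the tree of~$x_0$, place a meter followed by a path of~$J$ splitters, each with one spare arc.
    This fixes the value of~$x_0$ at a power of two~$\lambda$ with~$2^{-J-\bigO(L)}\le\lambda\le2^{-J-2}$.
    Merge all spare arcs into a single \emph{return arc} by a binary tree of plain nodes.
    A second such tree distributes the return arc to the meter in front of~$x_0$ and to the trees of the other variables.
    Subdivide arcs by plain nodes where needed to avoid parallel arcs.
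    In any flow, the values divided by~$\lambda$ solve the system with~$x_0=1$, so~$P'\subseteq P$.

    Conversely, take a vertex of~$P$ and use~$\lambda$ times its extension as the values.
    For a suitable~$J=\bigO(L)$, the variable trees together receive at most~$1/2$.
    If both sides of an equation have value~$\sigma_0\le1/2$, let~$s$ send~$1/2-\sigma_0$ to each meter.
    Then~$w$ receives one unit, returns~$1-2\sigma_0$ to~$s$, and sends~$2\sigma_0$ along its spare arc.
    The return arc carries at most~$1/2+1/2$, and no node of the trees or of the path carries more than the return arc.
    This is a flow.
\end{proof}

\subsection{The Graph of a Network}
Let~$\Gamma$ consist of two five-cycles~$a_0a_1a_2a_3a_4$ and~$b_0b_1b_2b_3b_4$, the edge~$a_0b_0$, a vertex~$g$ adjacent to~$a_1,a_3,b_1,b_3$, and a vertex~$h$ adjacent to~$a_2,a_4,b_2,b_4$; see Figure~\ref{fig:gadget}.
A \emph{gadget} is a copy of~$\Gamma-a_0$.
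It has eleven vertices.
Its \emph{ports} are~$a_1$, $a_4$, and~$b_0$, and the first two are its \emph{twin ports}.

\begin{figure}
    \centering
    \begin{tikzpicture}[scale=1.15,every node/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5.5mm,font=\small}]
        \node[dashed] (a0) at (-1,0) {$a_0$};
        \node (a1) at (-1.7,1) {$a_1$};
        \node (a2) at (-2.9,.6) {$a_2$};
        \node (a3) at (-2.9,-.6) {$a_3$};
        \node (a4) at (-1.7,-1) {$a_4$};
        \node (b0) at (1,0) {$b_0$};
        \node (b1) at (1.7,1) {$b_1$};
        \node (b2) at (2.9,.6) {$b_2$};
        \node (b3) at (2.9,-.6) {$b_3$};
        \node (b4) at (1.7,-1) {$b_4$};
        \node (g) at (0,1.8) {$g$};
        \node (h) at (0,-1.8) {$h$};
        \draw (a1)--(a2)--(a3)--(a4);
        \draw (b0)--(b1)--(b2)--(b3)--(b4)--(b0);
        \draw[dashed] (a1)--(a0)--(a4) (a0)--(b0);
        \foreach \v in {a1,a3,b1,b3} \draw[gray] (g)--(\v);
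        \foreach \v in {a2,a4,b2,b4} \draw[gray] (h)--(\v);
    \end{tikzpicture}
    \caption{The graph~$\Gamma$. In a gadget, the rest of the graph takes the place of~$a_0$.}
    \label{fig:gadget}
\end{figure}

\begin{lemma} \label{lem:gadget}
    Every odd vertex set~$W$ of~$\Gamma$ with~$3\le|W|\le9$ has~$|\delta(W)|\ge5$.
    A gadget has a perfect matching after deleting any one port, and also after deleting all three.
\end{lemma}
\begin{proof}
    By complementation, assume that~$|W|\in\{3,5\}$.
    The graph~$\Gamma$ has no triangle, and no two of its vertices have three common neighbors.
    Since~$K_{2,3}$ is the only triangle-free graph with five vertices and at least six edges, $W$ spans at most two edges if~$|W|=3$ and at most five if~$|W|=5$.
    Hence~$|\delta(W)|\ge3|W|-2|E(W)|\ge5$.
    The required matchings are
    \begin{align*}
        &\{a_1a_2,a_3a_4,gb_1,hb_2,b_3b_4\}, &&\{a_2a_3,a_4h,gb_1,b_2b_3,b_4b_0\},\\
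        &\{a_2a_3,a_1g,hb_4,b_2b_3,b_0b_1\}, &&\{a_2h,a_3g,b_1b_2,b_3b_4\}. \qedhere
    \end{align*}
\end{proof}

Given a network~$N$, we build a graph~$G(N)$ in three steps.
\begin{enumerate}
    \item For each node~$v$, take vertices~$v^+$ and~$v^-$ joined by an \emph{idle edge}. For each arc~$v\to w$, add the edge~$v^+w^-$.
    \item Splice a copy of~$K_{4,4}$ into the edge of each thin arc. The result is a bipartite graph~$S$ with classes~$S^+$ and~$S^-$ of equal size, where~$v^\pm\in S^\pm$.
    \item For each splitter or meter~$v$, replace~$v^+$ by a gadget~$U_v$ and attach its three edges to the three ports. For a splitter, the twin ports receive the two outgoing arcs. For a meter, they receive the idle edge and the ordinary outgoing arc.
\end{enumerate}
The graph~$G(N)$ is simple, its degrees are three and four, and its size is linear in that of~$N$.
We identify ordinary arcs with their edges.
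By Lemma~\ref{lem:gadget}, the idle edges extend to a perfect matching~$M_0$ of~$G(N)$ that contains no ordinary arc.

The next lemma uses the standard gluing of perfect matchings along tight cuts.

\begin{lemma} \label{lem:membership}
    Every~$y\in\PM(G(N))$ satisfies
    \begin{equation} \label{eq:tight}
        y(\delta(v))=1\ \text{ for all vertices }v,\qquad y(\delta(U))=1\ \text{ for all gadgets }U.
    \end{equation}
    Conversely, every~$y\ge1/5$ that satisfies~\eqref{eq:tight} lies in~$\PM(G(N))$.
\end{lemma}
\begin{proof}
    A perfect matching has exactly~$|S^-|=|S^+|$ edges in~$S$.
    Gadgets are odd, so it has at least one such edge at each member of~$S^+$, and therefore exactly one.
    This gives~\eqref{eq:tight}.

    Now let~$y\ge1/5$ satisfy~\eqref{eq:tight}.
    Its restriction to~$S$ lies in~$\PM(S)$, because~$S$ is bipartite.
    Its restriction to the edges meeting a gadget is a vector on~$\Gamma$ with all degrees one.
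    By Lemma~\ref{lem:gadget}, this vector satisfies~\eqref{eq:odd} and lies in~$\PM(\Gamma)$.
    Draw a perfect matching of~$S$ with the given probabilities.
    For each gadget, draw from its lottery on~$\Gamma$, conditioned on the edge at~$a_0$ that has already been chosen.
    The union is a perfect matching of~$G(N)$ with edge probabilities~$y$.
\end{proof}

\subsection{Lotteries and Flows}
Fix~$p\in[1/5,1/4]$.
For a vector~$y$ on~$G(N)$ with exposures~$z$, define
\[
    u_e=\frac{y_e-p}{1-3p},\qquad \zeta_v=\frac{z_v}{1-3p},\qquad \sigma=\frac{1-4p}{1-3p}\in[0,1/2].
\]
Then~$y\ge p$ means~$u\ge0$, and
\begin{equation} \label{eq:degree}
    u(\delta(v))+\zeta_v=\begin{cases}1,&\text{if }\deg(v)=3,\\ \sigma,&\text{if }\deg(v)=4.\end{cases}
\end{equation}
The parameter~$p$ can be recovered from~$\sigma$ by
\begin{equation} \label{eq:p}
    p=\frac{1-\sigma}{4-3\sigma}\ge\frac14-\sigma,\qquad 1-3p=\frac1{4-3\sigma}.
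\end{equation}
For a gadget~$U$, let~$\alpha_1,\alpha_4,\beta$ be the values of~$u$ on the edges leaving it at~$a_1,a_4,b_0$.
Its \emph{excess} is
\[
    \ex(U)=\alpha_1+\alpha_4+\beta-1=\frac{y(\delta(U))-1}{1-3p}.
\]
For a node~$v$ with idle edge~$e$, let~$\inn(v)$ be the sum of~$u$ over the other two edges at~$v^-$.
Define~$\out(v)$ in the same way at~$v^+$ or~$U_v$.
Then
\begin{equation} \label{eq:balance}
    \inn(v)=1-u_e-\zeta_{v^-},\qquad
    \out(v)=\begin{cases}1-u_e-\zeta_{v^+},&\text{if $v$ is plain,}\\ 1-u_e+\ex(U_v),&\text{otherwise.}\end{cases}
\end{equation}

The following estimates say that~$u$ is nearly a flow when~$\sigma$ and the exposures are small.

\begin{lemma} \label{lem:estimates}
    Let~$y\in\MP(G(N))$ with~$y\ge p$, and let~$D=\zeta(V)$.
    \begin{enumerate}[label=(\roman*)]
        \item Every gadget~$U$ has~$\ex(U)\ge-\zeta(U)$ and~$|\alpha_1-\alpha_4|\le\sigma+\zeta(U)$.
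        \item The sum of~$|\ex(U)|$ over all gadgets is at most~$2D$.
        \item The values of~$u$ on the two terminal edges of a thin arc are at most~$\sigma$. They differ by at most the sum of~$\zeta$ over its copy of~$K_{4,4}$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The first inequality of~(i) is~\eqref{eq:odd} for~$W=U$.
    Comparing~\eqref{eq:degree} at~$a_1,a_3$ with~\eqref{eq:degree} at~$a_2,a_4$ gives
    \[
        \alpha_1+u_{ga_1}+u_{ga_3}+\zeta_{a_1}+\zeta_{a_3}=\alpha_4+u_{ha_2}+u_{ha_4}+\zeta_{a_2}+\zeta_{a_4}.
    \]
    The second inequality follows, since~$u(\delta(g))$ and~$u(\delta(h))$ are at most~$\sigma$.

    The two classes of~$S$ have the same size and the same total $y$-degree.
    Hence~$\sum_U\ex(U)$ is at most the sum of~$\zeta$ outside the gadgets.
    By~(i), the negative excesses have total absolute value at most the sum of~$\zeta$ inside the gadgets.
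    This proves~(ii).
    Part~(iii) follows from~\eqref{eq:degree}, summed over each class of~$K_{4,4}$ for the second claim.
\end{proof}

In the other direction, we need to fill in the edges inside the gadgets.

\begin{lemma} \label{lem:completion}
    Suppose that~$\alpha_1,\alpha_4,\beta\ge0$ satisfy either
    \begin{enumerate}[label=(\alph*)]
        \item $\alpha_1=\alpha_4\le1/2$ and~$\beta\le1$, or
        \item $\alpha_1+\sigma=\alpha_4\le1$ and~$\beta\le1-\sigma$.
    \end{enumerate}
    Then they extend to values~$u\ge0$ on the gadget such that~$\zeta=0$ on its vertices.
    The same holds for a thin arc whose terminal edges both have value~$0$, or both have value~$\sigma$.
\end{lemma}
\begin{proof}
    Put~$\sigma$ on~$ga_1$.
    Put~$\sigma$ on~$ha_4$ in case~(a) and on~$hb_2$ in case~(b), and zero on the other edges at~$g$ and~$h$.
    Put~$\alpha_1+\sigma$ on~$a_2a_3$, and~$1-\alpha_1-\sigma$ on~$a_1a_2$ and~$a_3a_4$.
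    Each~$b_i$ has so far received an amount~$\pi_i$, with~$\sum_i\pi_i\le1$.
    Let~$Z_i$ be the matching of the second five-cycle that misses only~$b_i$.
    On that cycle, use~$\sum_i\pi_i\chi^{Z_i}$ plus the constant~$(1-\sum_i\pi_i)/2$.

    For a thin arc, put~$\sigma$ on a perfect matching of~$K_{4,4}$ that avoids or contains the deleted edge, respectively.
\end{proof}

Every flow~$f$ thus has a \emph{standard assignment}~$u$.
It equals~$f$ on the ordinary arcs, zero on the terminal edges, and~$1-\inn(v)$ on the idle edge of~$v$, and it is completed by Lemma~\ref{lem:completion}, using case~(a).
All its exposures and excesses are zero.

\begin{lemma} \label{lem:flows}
    The restrictions of~$4y-1$ to the ordinary arcs, for~$y\in\PM(G(N))$ with~$y\ge1/4$, are exactly the flows of~$N$.
\end{lemma}
\begin{proof}
    Take~$p=1/4$, so that~$u=4y-1$ and~$\sigma=0$.
    If~$y\in\PM(G(N))$ and~$y\ge1/4$, then~$D=0$.
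    By Lemma~\ref{lem:estimates}, all excesses and terminal values vanish, and twin ports have equal values.
    Together with~\eqref{eq:balance}, this shows that~$u$ is a flow.
    Conversely, the standard assignment of a flow gives a point of~$\PM(G(N))$ by Lemma~\ref{lem:membership}.
\end{proof}

\section{Rawlsian Justice over Perfect Matchings} \label{sec:perfect}
Lemmas~\ref{lem:systems} and~\ref{lem:flows} already represent linear systems at the guarantee~$1/4$.
To reach every smaller rational guarantee, we need a graph that limits the probability of one edge.

\begin{lemma} \label{lem:limiter}
    For every rational~$c\in(0,1/4]$, there is a bipartite graph~$B_c$ with an edge~$e^*$ such that
    \[
        [2c,3c]\subseteq\{y_{e^*}:y\in\PM(B_c),\ y\ge c\}\subseteq[c,3c].
    \]
\end{lemma}
\begin{proof}
    Choose an integer~$q\ge2$ that is an integer multiple of~$c$.
    For an integer~$i$, let~$\rho_i$ be the number in~$[c,2c)$ that is congruent to~$i$ modulo~$c$.
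    Then~$\rho_1=1-\kappa c$ for an integer~$\kappa\ge3$.
    Let~$T$ be the path~$v_1w_1v_2\cdots w_{q-1}v_q$ with a leaf~$\bar v_i$ attached to each~$w_i$.
    Give~$v_iw_i$, $\bar v_iw_i$, and~$w_iv_{i+1}$ the weights~$\rho_i$, $\rho_1$, and~$\kappa c-\rho_i$.
    All weights are at least~$c$, and they sum to one at each~$w_i$.

    Let~$X$ be the set of the other vertices.
    The weight at a vertex of~$X$ falls short of one by
    \[
        \kappa c\ \text{ at $v_1$ and each $\bar v_i$},\qquad
        \rho_1+\rho_{i-1}-\rho_i\ \text{ at $v_i$ for $1<i<q$},\qquad
        \rho_1+\rho_{q-1}\ \text{ at $v_q$}.
    \]
    Each shortfall is a positive integer multiple of~$c$.
    Take a second copy of~$T$, and fill the shortfalls by parallel edges of weight~$c$ between each vertex of~$X$ and its copy.
    Merge three of these \emph{joining edges} at~$v_1$ into one edge~$e^*$ of weight~$3c$.
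    We obtain a bipartite multigraph and a point of its perfect matching polytope.

    Every perfect matching contains exactly~$|X|-(q-1)$ joining edges.
    In our point, all joining edges other than~$e^*$ have weight~$c$.
    Hence~$y\ge c$ forces~$y_{e^*}\le3c$.
    To lower~$e^*$ by~$s\in[0,c]$, raise~$v_1w_1$ by~$s$ and lower~$\bar v_1w_1$ and~$w_1v_2$ by a total of~$s$, in both copies.
    These two edges have total weight~$\kappa c\ge3c$, so both can stay at least~$c$.
    Restore the degrees by raising a joining edge at~$\bar v_1$ and one at~$v_2$.

    Finally, replace each joining edge other than~$e^*$ by a path of length three, which makes the graph simple.
    A value~$y_e$ becomes~$y_e,1-y_e,y_e$.
    Since all degrees are at least two, $y\ge c$ implies~$1-y_e\ge c$.
\end{proof}

\begin{theorem} \label{thm:universal}
    Fix a rational~$c\in(0,1/4]$.
    Let~$P=\{x\in\reals^r:Ax=d,\ x\ge0\}$ be given by an integral system of size~$L$.
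    In time~$\bigO(L)$, or in logarithmic space, one can construct a graph~$G$ with~$\bigO(L)$ edges and a perfect matching, such that~$p_R^*\ge c$ if and only if~$P\ne\varnothing$.
    The construction also gives edges~$e_1,\dots,e_r$ and a number~$\lambda>0$ such that, if~$P$ is bounded,
    \[
        \{(y_{e_1},\dots,y_{e_r}):y\in\PM(G),\ y\ge c\}=\{c(\mathbf 1+\lambda x):x\in P\}.
    \]
\end{theorem}
\begin{proof}
    Let~$N$ be the network of Lemma~\ref{lem:systems}, and let~$H=G(N)$, with its perfect matching~$M_0$.
    Replace each edge~$e\in M_0$ by a path of length three, and splice a copy of~$B_c$ at~$e^*$ into the middle edge.
    Call the result~$G$.
    The classes of~$B_c$ have equal size, so a perfect matching of~$G$ uses both terminal edges of a copy or neither.
    It therefore corresponds to a perfect matching~$M$ of~$H$ together with, for each~$e\in M_0$, a perfect matching of~$B_c$ that contains~$e^*$ exactly when~$e\notin M$.
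    Both kinds exist by Lemma~\ref{lem:limiter}, so~$G$ has a perfect matching.

    A lottery over the perfect matchings of~$G$ that guarantees~$c$ induces a point~$\bar y\in\PM(H)$.
    We have~$\bar y\ge c$, and~$\bar y_e\ge1-3c$ for~$e\in M_0$.
    Define~$y'$ by
    \begin{equation} \label{eq:mix}
        \bar y=4c\,y'+(1-4c)\chi^{M_0}.
    \end{equation}
    Then~$y'\ge1/4$ and~$y'$ satisfies~\eqref{eq:tight}, so~$y'\in\PM(H)$ by Lemma~\ref{lem:membership}.

    Conversely, let~$y'\in\PM(H)$ with~$y'\ge1/4$.
    All degrees in~$H$ are at least three, so~$y'\le1/2$.
    Equation~\eqref{eq:mix} defines a point~$\bar y\in\PM(H)$ with~$\bar y\ge c$ and~$1-\bar y_e\in[2c,3c]$ for~$e\in M_0$.
    By Lemma~\ref{lem:limiter}, each copy of~$B_c$ has a lottery that guarantees~$c$ and selects~$e^*$ with probability~$1-\bar y_e$.
    Draw~$M$ with probabilities~$\bar y$, and then draw from each of these lotteries conditioned on the required status of~$e^*$.
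    This gives a lottery on~$G$ that guarantees~$c$.

    The edges~$e_j$ are not in~$M_0$, so they have probability~$4c\,y'_{e_j}=c\bigl(1+(4y'_{e_j}-1)\bigr)$.
    The claims now follow from Lemmas~\ref{lem:systems} and~\ref{lem:flows}.
\end{proof}

\begin{corollary} \label{cor:complete}
    Fix a rational~$c\in(0,1/4]$.
    Deciding whether a graph with a perfect matching has~$p_R^*\ge c$ is P-complete under logspace reductions.
    An algorithm for it with running time~$\bigO(|E|^\gamma)$, $\gamma\ge1$, would decide the feasibility of every integral system~$Ax=d$, $x\ge0$ of size~$L$ in time~$\bigO(L^\gamma)$.
\end{corollary}
\begin{proof}
    The problem is in~P by the ellipsoid method~\cite{GLS}, and linear feasibility is P-hard~\cite{DLR,GHR}.
    Both claims now follow from Theorem~\ref{thm:universal}.
\end{proof}

For comparison, finding a single perfect matching is in quasi-NC~\cite{ST}.

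\section{The Rawlsian Front} \label{sec:front}
Theorem~\ref{thm:universal} concerns one value of~$p$ and lotteries that expose no vertex.
It does not by itself give a complicated front.
Lowering~$p$ loosens all gadgets at once, and an optimal lottery may also break any gadget by exposing vertices.
We control both effects with \emph{chains}, which convert the flow on a chosen arc into an exponentially small loss of size.
The total loss is then too small to disturb the rest of the network appreciably.

\subsection{Chains}
Let~$K\ge6$ and~$\eps=2^{-K}$.
To insert a chain of length~$K$ into an ordinary arc~$v\to w$, delete the arc and add splitters~$s_1,\dots,s_K$ and plain nodes~$r_1,\dots,r_K,t_1,t_2$.
The new ordinary arcs are
\begin{gather*}
    v\to s_1\to\dots\to s_K\to t_1,\qquad r_1\to\dots\to r_K\to w,\\
    s_j\to r_j\ \ (1\le j\le K),\qquad t_1\to t_2,\qquad t_2\to t_1,
\end{gather*}
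and the new thin arcs are
\[
    r_j\to s_{j+1}\ \ (1\le j<K),\qquad r_K\to t_2,\qquad t_1\to r_1,\qquad t_2\to s_1.
\]
The result is again a network.
In its graph, we attach the arc~$s_j\to r_j$ to the port~$a_4$ of~$U_{s_j}$.
The vertices of the chain are those arising from the new nodes and the new thin arcs.

Each splitter halves the amount that travels towards~$t_1$, and only thin arcs lead out of~$\{t_1,t_2\}$.
The next two lemmas determine the resulting exposure up to an error of order~$\eps^2$.

\begin{lemma} \label{lem:chain-lower}
    Let~$G$ be the graph of a network with a chain, let~$p\in[1/5,1/4]$, and let~$y\in\MP(G)$ with~$y\ge p$.
    If~$u$ has value~$\varphi$ on the arc~$v\to s_1$, then the sum of~$\zeta$ over the vertices of the chain is at least~$\eps\varphi-3\sigma$.
\end{lemma}
\begin{proof}
    Let~$\varphi_j$ be the value on the ordinary arc entering~$s_j$, and let~$\varphi_{K+1}$ be the value on~$s_K\to t_1$.
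    For the gadget~$U=U_{s_j}$ we have~$\alpha_1=\varphi_{j+1}$, and~$\beta+\varphi_j\le1$ by~\eqref{eq:degree} at~$s_j^-$.
    Lemma~\ref{lem:estimates}(i) gives
    \[
        \alpha_1+\alpha_4\ge\varphi_j-\zeta(U),\qquad \alpha_1-\alpha_4\ge-\sigma-\zeta(U).
    \]
    Adding these, we get~$\varphi_{j+1}+\sigma\ge(\varphi_j+\sigma)/2-\zeta(U_{s_j})$.
    Hence
    \[
        \varphi_{K+1}+\sigma\ge\eps\varphi-\sum_{j=1}^K\zeta(U_{s_j}).
    \]
    By~\eqref{eq:balance}, $\inn(t_i)\le\out(t_i)+\zeta_{t_i^+}$.
    Sum this over~$i=1,2$ and cancel the two arcs between~$t_1$ and~$t_2$.
    With Lemma~\ref{lem:estimates}(iii), this gives~$\varphi_{K+1}\le2\sigma+\zeta_{t_1^+}+\zeta_{t_2^+}$, and the claim follows.
\end{proof}

\begin{lemma} \label{lem:chain-upper}
    Let~$f$ be a flow in a network~$N$.
    Insert chains of length~$K$ into one or two ordinary arcs~$e_i$ with~$f(e_i)\le1/2$, and let~$G$ be the graph of the new network.
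    Let~$\sigma\in[0,1/2]$ be such that the numbers~$\eta_i$ defined by
    \begin{equation} \label{eq:eta}
        \eta_i=\eps\bigl(f(e_i)+2\sigma+\eta_i\bigr)-3\sigma
    \end{equation}
    are nonnegative.
    Then~$\sigma\le\eps$ and~$\eta_i\le\eps$, and for the corresponding~$p$ there is a~$y\in\MP(G)$ with~$y\ge p$ and~$\zeta(V)=\sum_i\eta_i$.
\end{lemma}
\begin{proof}
    Equation~\eqref{eq:eta} reads~$(1-\eps)\eta_i+(3-2\eps)\sigma=\eps f(e_i)\le\eps/2$, which gives the two bounds.

    Outside the chains, use the standard assignment of~$f$.
    In chain~$i$, put
    \[
        \varphi_1=f(e_i)+\sigma+\eta_i,\qquad \varphi_{j+1}=(\varphi_j-\sigma)/2.
    \]
    This sequence is nonincreasing, and~$\varphi_{K+1}=\eps(\varphi_1+\sigma)-\sigma=2\sigma+\eta_i$.
    Define~$u$ as follows.
    \begin{itemize}
        \item The arc~$v\to s_1$ has value~$f(e_i)$.
        \item The arc~$s_j\to r_j$ has value~$\varphi_{j+1}+\sigma$, and the other arc leaving~$s_j$ has value~$\varphi_{j+1}$.
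        \item The ordinary arc leaving~$r_j$ has value~$\sigma+\varphi_1-\varphi_{j+1}$. For~$j=K$ this equals~$f(e_i)$.
        \item The arcs~$t_1\to t_2$ and~$t_2\to t_1$ have values~$\sigma+\eta_i/2$ and~$0$.
        \item The terminal edges of~$t_1\to r_1$ and~$t_2\to s_1$ have value~$\sigma$, and those of the other thin arcs have value~$0$.
    \end{itemize}
    Give each idle edge one minus the inflow of its node.
    All inflows in the chain are at most~$\varphi_1\le1$, and those of its splitters are at least~$\sigma$.
    We can therefore complete~$u$ by Lemma~\ref{lem:completion}, using case~(b).
    Inflow equals outflow except at three nodes of each chain, where
    \[
        \ex(U_{s_1})=\eta_i,\qquad \zeta_{t_1^+}=\zeta_{t_2^+}=\eta_i/2.
    \]
    All other excesses and exposures are zero.

    It remains to show that~$y=p+(1-3p)u$ lies in~$\MP(G)$.
    In chain~$i$, take the edges of the two paths
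    \[
        s_1\to s_2\to\dots\to s_K\to t_1,\qquad s_1\to r_1\to\dots\to r_K\to t_2,
    \]
    using both terminal edges for the thin arc~$r_K\to t_2$.
    Add the idle edge of~$s_1$ and the idle edges of all nodes of the network that are on neither path.
    By Lemma~\ref{lem:gadget}, this set extends to a matching~$M_i$ that misses only the vertices~$t_1^+$ and~$t_2^+$ of chain~$i$.
    It has three edges leaving the gadget~$U_{s_1}$ of that chain, and one edge leaving every other gadget.

    Put~$\mu_i=(1-3p)\eta_i/2\le\eps$.
    Under~$y$, the two vertices missed by~$M_i$ have exposure~$\mu_i$, and~$y(\delta(U_{s_1}))=1+2\mu_i$.
    Consequently
    \[
        y'=\frac{y-\sum_i\mu_i\chi^{M_i}}{1-\sum_i\mu_i}
    \]
    satisfies~\eqref{eq:tight}.
    Moreover, $y'\ge p-2\eps\ge1/4-3\eps\ge1/5$.
    By Lemma~\ref{lem:membership}, $y'\in\PM(G)$, so~$y$ is a convex combination of points of~$\MP(G)$.
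\end{proof}

One chain already shows that, in contrast to Theorem~\ref{thm:gap}, the value~$p_R^*$ can come exponentially close to~$1/4$ from below.

\begin{corollary} \label{cor:denominator}
    For every~$K\ge6$, there is a graph with~$\bigO(K)$ vertices, maximum degree four, and a perfect matching, such that~$1/4-2^{-K}\le p_R^*<1/4$.
    In particular, the denominator of~$p_R^*$ is at least~$2^{K-2}$.
\end{corollary}
\begin{proof}
    Let the ordinary arcs of~$N$ form a directed cycle on one meter and one plain node.
    Its only flow has value~$1/2$.
    Insert a chain of length~$K$ into the arc leaving the meter.
    If~$p_R^*\ge1/4$, then Lemma~\ref{lem:flows} gives~$\varphi=1/2$ in Lemma~\ref{lem:chain-lower}, with~$\sigma=0$ and~$\zeta=0$, which is a contradiction.
    For~$\sigma=\eps/(6-4\eps)$, Equation~\eqref{eq:eta} gives~$\eta_1=0$.
    Lemma~\ref{lem:chain-upper} and~\eqref{eq:p} then yield~$p_R^*\ge1/4-\eps$.
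    A fraction with denominator~$Q$ that differs from~$1/4$ does so by at least~$1/(4Q)$.
\end{proof}

\subsection{Exponentially Many Pieces}
With two chains, we can make the front follow a parabola.
We use the following form of the approximation from~\cite{BHH,Yarotsky}.
Write~$\psi(s)=s(1-s)$.

\begin{lemma} \label{lem:parabola}
    For every~$k\ge1$, there is a bounded set~$P_k=\{x\ge0:Ax=d\}$, given by an integral system of size~$\bigO(k)$, with the following properties.
    Every~$x\in P_k$ has~$x_1\le1$ and~$2-\psi(x_1)\le x_2\le2$.
    For every~$s\in[0,1]$, some~$x\in P_k$ has~$x_1=s$ and~$x_2\le2-\psi(s)+4^{-k}$.
\end{lemma}
\begin{proof}
    Take nonnegative variables with~$\tau_0=x_1$, $\omega_k=0$, $x_2=2-\omega_0$, and
    \[
        \tau_j\le2\tau_{j-1},\qquad \tau_j\le2-2\tau_{j-1},\qquad 4\omega_{j-1}=\tau_j+\omega_j\qquad(1\le j\le k),
    \]
    and add slack variables.
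    All~$\tau_j$ lie in~$[0,1]$, and~$\omega_0=\sum_{j=1}^k4^{-j}\tau_j$.
    For~$\tau=\min\{2s,2-2s\}$ we have~$4\psi(s)=\tau+\psi(\tau)$, and~$\tau+\psi(\tau)$ is increasing on~$[0,1]$.
    Hence~$4\psi(\tau_{j-1})\ge\tau_j+\psi(\tau_j)$, and by induction
    \[
        \psi(x_1)\ge\omega_0+4^{-k}\psi(\tau_k).
    \]
    Equality holds when each~$\tau_j$ in turn is chosen as large as possible.
    Both properties follow from~$0\le\psi(\tau_k)\le1$.
\end{proof}

\begin{theorem} \label{thm:front}
    For every~$k\ge3$, there is a graph~$G$ with~$\bigO(k)$ vertices, maximum degree four, and a perfect matching, whose Rawlsian front has at least~$2^{k-3}$ pieces.
    Together with Theorem~\ref{thm:upper}, the largest number of pieces among graphs on $n$~vertices is~$2^{\Theta(n)}$.
\end{theorem}
\begin{proof}
    Apply Lemma~\ref{lem:systems} to~$P_k$.
    This gives a network~$N$ with~$\bigO(k)$ nodes and a scale~$2^{-\bigO(k)}\le\lambda\le1/4$.
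    Insert chains of length~$K$ into~$e_1$ and~$e_2$, and let~$G=(V,E)$ be the graph of the new network.
    We choose~$K$ below, and no implied constant depends on it.

    For~$\theta\in[0,1/2]$, put~$\sigma=\eps\lambda\theta/3$ and let~$p$ be given by~\eqref{eq:p}.
    Let~$D(\theta)$ be the minimum of~$\zeta(V)$ over all~$y\in\MP(G)$ with~$y\ge p$.
    We show that~$D(\theta)/(\eps\lambda)$ is close to
    \[
        R(\theta)=2-\psi(\theta)-\theta=2-2\theta+\theta^2.
    \]

    \emph{Upper bound.}
    Choose~$x\in P_k$ with~$x_1=\theta$ and~$x_2\le2-\psi(\theta)+4^{-k}$.
    There is a flow in~$N$ with~$f(e_i)=\lambda x_i\le1/2$ for~$i=1,2$.
    Since~$x_1,x_2\ge\theta$, the numbers in~\eqref{eq:eta} are nonnegative.
    By Lemma~\ref{lem:chain-upper}, they satisfy
    \[
        \eta_i=\eps\lambda(x_i-\theta)+\eps(2\sigma+\eta_i)\le\eps\lambda(x_i-\theta)+3\eps^2.
    \]
    The same lemma shows that~$p\le p_R$, that~$D(\theta)\le2\eps$, and that
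    \begin{equation} \label{eq:upper}
        D(\theta)\le\eps\lambda\bigl(R(\theta)+4^{-k}\bigr)+6\eps^2.
    \end{equation}

    \emph{Lower bound.}
    Let~$y$ attain~$D=D(\theta)$.
    Define~$\tilde f$ on the arcs of~$N$ as zero on thin arcs and as~$u$ on ordinary arcs, where for~$e_1$ and~$e_2$ we take the arc entering the chain.
    Sum~\eqref{eq:balance} over the nodes of a chain and apply Lemma~\ref{lem:estimates}(ii) and~(iii).
    This shows that the values entering and leaving the chain differ by at most~$3D$.
    Since~$D\le2\eps$ and~$\sigma\le\eps$, Equation~\eqref{eq:balance} and Lemma~\ref{lem:estimates} now show that~$\tilde f$ violates each constraint in the definition of a flow of~$N$ by at most~$\bigO(\eps)$.

    We use the following sensitivity bound~\cite[Theorem~10.5]{Schrijver}.
    Let~$B$ be an integral matrix with~$m$ columns whose subdeterminants are at most~$\Xi$ in absolute value.
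    If~$Bf'\le b'$ and the system~$Bf\le b$ is feasible, then the latter has a solution with~$\|f-f'\|_\infty\le m\,\Xi\,\|b-b'\|_\infty$.
    The flow constraints of~$N$ are feasible and have~$\bigO(k)$ variables.
    Each row has at most four nonzero entries, all equal to~$\pm1$, so~$\Xi=2^{\bigO(k)}$.
    Hence some flow lies within~$2^{\bigO(k)}\eps$ of~$\tilde f$, and there is an~$x\in P_k$ with
    \[
        |\tilde f(e_i)-\lambda x_i|\le2^{\bigO(k)}\eps\qquad(i=1,2).
    \]

    The two chains are vertex-disjoint and~$\zeta\ge0$.
    Lemma~\ref{lem:chain-lower} therefore gives
    \[
        D\ge\bigl(\eps\tilde f(e_1)-3\sigma\bigr)^++\bigl(\eps\tilde f(e_2)-3\sigma\bigr)
        \ge\eps\lambda\bigl[(x_1-\theta)^++x_2-\theta\bigr]-2^{\bigO(k)}\eps^2.
    \]
    If~$x_1\le\theta$, the bracket is at least~$2-\psi(x_1)-\theta\ge R(\theta)$, because~$\psi$ increases on~$[0,1/2]$.
    If~$x_1\ge\theta$, it is at least~$2-2\theta+x_1^2\ge R(\theta)$.
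    Thus
    \begin{equation} \label{eq:lower}
        D(\theta)\ge\eps\lambda R(\theta)-2^{\bigO(k)}\eps^2.
    \end{equation}

    \emph{Counting the pieces.}
    Choose~$K=\bigO(k)$ so large that the terms with~$\eps^2$ in~\eqref{eq:upper} and~\eqref{eq:lower} are at most~$\eps\lambda4^{-k}$.
    Then~$G$ has~$\bigO(k)$ vertices, and
    \begin{equation} \label{eq:close}
        \Bigl|\frac{D(\theta)}{\eps\lambda}-R(\theta)\Bigr|\le2\cdot4^{-k}\qquad\text{for all }\theta\in[0,1/2].
    \end{equation}
    By~\eqref{eq:p}, we have~$D(\theta)=(4-3\sigma)\bigl(|V|-2F_G(p)\bigr)$ and~$(4-3\sigma)p=1-\sigma$.
    So if~$F_G$ is affine on an interval of values of~$p$, then~$D$ is affine on the corresponding interval of values of~$\theta$.
    Let this interval have length~$\ell$.
    The mean of~$R$ at its endpoints exceeds the value at its midpoint by~$\ell^2/4$.
    By~\eqref{eq:close}, $\ell^2/4\le4\cdot4^{-k}$, that is, $\ell\le2^{2-k}$.
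    At least~$2^{k-3}$ such intervals are needed to cover~$[0,1/2]$.

    Adding isolated vertices does not change~$F_G$, so the lower bound~$2^{\Omega(n)}$ holds for all large~$n$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
In fair matching for edges, uniform fairness and Rawlsian justice have the same optimum, but they behave very differently once the size of the matching counts.
The uniform front has one piece, while the Rawlsian front can have exponentially many.
For graphs with a perfect matching, the guarantees that cost nothing in size are easy to recognize above~$1/4$, and as hard as linear programming at each positive rational value up to~$1/4$.

Our lower bounds concern exact answers.
The pieces in Theorem~\ref{thm:front} lie in an exponentially short interval, and we do not know whether they can be spread over an interval of constant length.
Theorem~\ref{thm:gap} assumes a perfect matching, and we leave the classification above~$1/4$ open for other graphs.
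Finally, our graphs are not planar, and it would be interesting to know how many pieces the front of a planar graph can have.

\end{document}
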